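# A Short Proof of the Query Bound for the Worker-Task Specialization Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the bound of Kim and Chung on the number of queries per task that suffices for crowdsourced labeling with $d$ types of workers and tasks. Their algorithm clusters the workers, guesses the type of each task, and takes a weighted majority vote. We prove their bound, with the same constants, without asking whether the guessed type is correct. A two-case comparison reduces their vote to votes with fixed weights, and a union bound finishes the analysis. This replaces the type-matching and conditional voting estimates of the original proof. It also avoids the step that multiplies those estimates, which we show can fail.

## I. Introduction

We study how to recover binary labels from the noisy answers of crowd workers. Each answer has a cost, so the aim is to reach a target accuracy with few queries per task.

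In the single-coin Dawid-Skene model [1], a worker is equally reliable on all tasks. Shah and Lee [2] introduced a model in which workers and tasks have one of $d$ types, and a worker guesses at random outside his or her own type. Kim and Chung [3] allowed these unmatched answers to be informative. They combined the clustering of [2] with a weighted vote, and their main theorem [3, Theorem 1] is an explicit query bound for the resulting algorithm. Kim, Lee and Chung [4] later treated general reliability matrices and obtained order-wise optimal bounds for related algorithms. We know of no other proof of the explicit bound.

The difficulty is that the weights are chosen from the very answers they multiply. The proof in [3] bounds the probability of choosing the wrong weights and then studies the vote under a right and a wrong choice.

In this work, we remove the dependence before computing any probability. We exhibit two lists of $d$ fixed votes such that, whenever the algorithm errs with correct clusters, each list contains a vote that fails.

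## II. Problem Formulation

There are $m$ tasks with labels $a_i\in\{-1,1\}$, and $n$ workers. The task types $t_i$ and worker types $w_j$ are independent and uniform on $[d]=\{1,\dots,d\}$. We write $\mathcal W_z$ for the workers of type $z$ and $\mathcal N_i$ for the workers assigned to task $i$.

Given the types, the answers $m_{ij}\in\{-1,1\}$ are independent. An answer equals $a_i$ with probability $p$ if $t_i=w_j$ and with probability $q$ otherwise, where $1/2\le q<p\le1$. For a given $\alpha_c\in(0,1)$, the estimates $\hat a_i$ must satisfy

$$\frac1m\sum_{i=1}^m\mathbb P(\hat a_i\ne a_i)\le\alpha_c. \tag{1}$$

Let $e_1,\dots,e_d$ be the standard basis of $\mathbb R^d$. Let $\mu_z\in[0,1]^d$ have entry $2p-1$ in position $z$ and $2q-1$ elsewhere. Given the types, $a_im_{ij}$ has mean $\mu_{t_i}(w_j)=\mu_{w_j}(t_i)$. Put

$$V=(2p-1)^2+(d-1)(2q-1)^2,\qquad U=2(2p-1)(2q-1)+(d-2)(2q-1)^2 .$$

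Then $\|\mu_z\|^2=V$ and $\langle\mu_y,\mu_z\rangle=U$ for $y\neq z$. Also $V-U=4(p-q)^2$ and $0\le U<V\le d$. The query bound of [3] is

$$L=\frac{2d}{\gamma}\ln\frac{6d+3}{\alpha_c},\qquad\text{where}\quad \gamma=\frac{(p-q)^2}{2}+\gamma_u,\quad \gamma_u=\frac{U^2}{2V}. \tag{2}$$

## III. Performance Baselines

This section recalls the standard bound for fixed weights and the algorithm of [3], and then describes what is new.

### A. Weighted Majority Voting with Fixed Weights

Fix a task $i$ of type $t$. Its *tally* $x\in\mathbb R^d$ is defined by

$$x_z=a_i\sum_{j\in\mathcal N_i\cap\mathcal W_z}m_{ij}.$$

The vote that gives weight $v_z$ to type $z$ is correct if $\langle v,x\rangle>0$. We say that the task is *sampled at rate $\ell$* if it is answered either

1. by $\ell d$ workers with independent uniform types, or
2. by $\ell$ workers of each type, where $\ell$ is rounded up with probability $\ell-\lfloor\ell\rfloor$ and down otherwise, independently for each type.

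The following is a routine exponential-moment bound; see [5] for bounds of this kind in crowdsourcing. The analysis in [3] treats only case 2 with integer $\ell$, where the lemma follows from Hoeffding's inequality [6]. We include a proof to cover the remaining cases.

**Lemma 1.** *Let a task of type $t$ be sampled at rate $\ell$. If $v\in[0,1]^d$ is nonzero and $\langle v,\mu_t\rangle\le\|v\|^2$, then*

$$\mathbb P(\langle v,x\rangle\le0)\le e^{-0.9\,\ell E(v)},\qquad\text{where}\quad E(v)=\frac{\langle v,\mu_t\rangle^2}{2\|v\|^2}.$$

**Proof:** Let $\theta=0.9\langle v,\mu_t\rangle v/\|v\|^2\in[0,1]^d$. For a worker $j$ of type $z$, write

$$1+h_z=\mathbb E\,e^{-\theta_za_im_{ij}}=\cosh\theta_z-\mu_t(z)\sinh\theta_z .$$

For $u\in[0,1]$ we have $\cosh u\le1+\frac59u^2$ and $\sinh u\ge u$. Hence $\sum_zh_z\le\frac59\|\theta\|^2-\langle\theta,\mu_t\rangle=-0.9E(v)$. In the two cases, $\mathbb E\,e^{-\langle\theta,x\rangle}$ equals

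$$\Big(1+\frac1d\sum_zh_z\Big)^{\ell d}\qquad\text{and}\qquad\prod_z(1+h_z)^{\lfloor\ell\rfloor}\big(1+(\ell-\lfloor\ell\rfloor)h_z\big).$$

Both are at most $\exp(\ell\sum_zh_z)$, and Markov's inequality gives the claim. ∎

### B. Inference Algorithm from [3]: Clustering and Weighted Majority Voting

The designer chooses the parameters $\zeta$, $r$, $l$ and $n$.

**Algorithm 1 of [3]:**

- *Stage 1 (Clustering).* All $n$ workers answer a random set $\mathcal S$ of $r$ tasks. The workers are processed in order. A worker joins an existing cluster if he or she agrees with each of its members on more than a fraction $\zeta$ of $\mathcal S$, and otherwise starts a new cluster. Each task outside $\mathcal S$ is then assigned to $l$ random workers from each cluster $\mathcal V_z$.
- *Stage 2 (Type Matching and Voting).* For each task $i$, choose a cluster maximizing $\big|\sum_{j\in\mathcal N_i\cap\mathcal V_z}m_{ij}\big|$. Give its answers weight $2p-1$ and all other answers weight $2q-1$. Output the sign of the weighted sum.

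Two details are unspecified in [3]. First, $l$ need not be an integer and may even be less than $1$. We round it as in Section III-A and average the query count over the rounding. Second, Stage 1 might not return exactly $d$ clusters of size at least $l$. In that event, the tasks outside $\mathcal S$ are left unassigned and receive arbitrary labels. The number of queries per task is thus at most $\frac1m(nr+ld(m-r))$, which is the count used in [3].

**Remark 1 (Our contributions).** The proof in [3] bounds the type-matching error through the concentration of every cluster sum. It then bounds the voting error separately under correct and incorrect matching, and multiplies estimates. Lemma 3 below replaces all of these steps. It also covers the tasks in $\mathcal S$, whose clusters contribute unequal numbers of answers. The estimates for clustering and cluster sizes are due to [2], [3] and are reproved here. The interpretation of $\gamma_u$ as the exponent of a wrongly weighted vote is from [3].

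## IV. Main Results

### A. The Query Bound

Set

$$\zeta=\frac12+\frac{U+V}{4d},\qquad r_n=\left\lceil\frac{d^2}{2(p-q)^4}\ln\frac{3n(n-1)}{2\alpha_c}\right\rceil,\qquad l=\frac{5L}{6d}. \tag{3}$$

**Theorem 2** ([3, Theorem 1], with explicit parameters). *For every $\alpha_c\in(0,1)$, Algorithm 1 achieves (1) with at most $L$ queries per task in each of the following settings:*

*(a) $n\ge\max\{8d\ln\frac{3d}{\alpha_c},\,2dl\}$, $r=r_n$, and $m\ge cn^3$ with $c=(p-q)^{-4}$;*

*(b) $n=\lfloor L\rfloor$ and $r=m\ge r_n$.*

**Remark 2.** Setting (a) uses the same $\zeta$ and $r$ as [3], and the same rule for $n$ in terms of $l$. We raise $l$ from $L/(2d)$ to $5L/(6d)$ within the same budget $L$. Section V shows that some increase is necessary.

Setting (b) shows that the theorem nevertheless needs no additional workers or tasks. Every choice in [3] has $n\ge L$ and $m\ge r_n$, so one may always employ just $\lfloor L\rfloor$ of its workers. In this setting all tasks lie in $\mathcal S$, so $l$ and the two conventions of Section III-B play no role in the algorithm.

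### B. Proof: Comparison with Fixed Votes

Call a tally $x$ *bad* if $\langle\mu_s,x\rangle\le0$ for some $s$ that maximizes $|x_s|$. When the clusters are the nonempty sets $\mathcal W_z$, Stage 2 outputs the sign of $a_i\langle\mu_s,x\rangle$ for such a maximizer $s$. It can then err only on a bad tally, however ties are broken.

**Lemma 3.** *If a task is sampled at rate $\ell$, its tally is bad with probability at most $d\,e^{-0.6\gamma\ell}$.*

**Proof:** Fix the task type $t$, and consider two lists of $d$ weight vectors:

$$\mathcal A=\{\mu_z:z\in[d]\},\qquad \mathcal B=\{\mu_t\}\cup\{e_t+e_z:z\ne t\}.$$

Suppose that $x$ is bad, with maximizer $s$. Then each list contains a vector $v$ with $\langle v,x\rangle\le0$. In $\mathcal A$, take $\mu_s$. In $\mathcal B$, there are two cases:

- If $x_s\ge x_t$, then $\langle\mu_t,x\rangle=\langle\mu_s,x\rangle-2(p-q)(x_s-x_t)\le0$.
- If $x_s<x_t$, then $s\ne t$, and $|x_s|\ge|x_t|$ forces $x_t+x_s\le0$.

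Lemma 1 applies to all the listed vectors. For $z\ne t$,

$$E(\mu_t)=V/2,\qquad E(\mu_z)=\gamma_u,\qquad E(e_t+e_z)=(p+q-1)^2 .$$

So $E\ge\gamma_u$ on $\mathcal A$ and $E\ge(p-q)^2$ on $\mathcal B$. A union bound over the better list proves the lemma, because

$$\max\{\gamma_u,(p-q)^2\}\ \ge\ \tfrac23\gamma_u+\tfrac13(p-q)^2=\tfrac23\gamma. \qquad ∎$$

**Proof of Theorem 2:** Since $\gamma\le\frac18+\frac d2\le\frac{5d}8$, we have $L\ge\frac{16}5\ln9>6$. Hence $ld=\frac56L\le L-1$, and $n\ge ld$ in both settings. By (2), (3) and Lemma 3, a tally sampled at rate at least $l$ is bad with probability at most $d\alpha_c/(6d+3)<\alpha_c/3$. Fix $\mathcal S$ throughout.

*Clustering.* Given the worker types, two workers $j,j'$ agree on the tasks of $\mathcal S$ independently, each time with probability $\frac12+\frac1{2d}\langle\mu_{w_j},\mu_{w_{j'}}\rangle$. This equals $\zeta+(p-q)^2/d$ if their types are equal, and $\zeta-(p-q)^2/d$ otherwise.

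By Hoeffding's inequality, an average of $r$ independent indicators deviates from its mean by at least $\delta$, in a given direction, with probability at most $e^{-2r\delta^2}$. So every pair falls on the correct side of $\zeta$, except with probability

$$\binom n2e^{-2r(p-q)^4/d^2}\le\frac{\alpha_c}3 .$$

When every pair does so, the clusters are exactly the nonempty sets $\mathcal W_z$.

*Tasks in $\mathcal S$.* Such a task is sampled at rate $n/d\ge l$, as in case 1. It is mislabeled only if the clustering is wrong or its tally is bad. The tally is defined through the true types, so a union bound applies without conditioning on the clustering, and gives error probability at most $2\alpha_c/3$. This proves (b), where each task costs $n\le L$ queries.

*Tasks outside $\mathcal S$, in setting (a).* A binomial variable $N$ obeys Chernoff's bound $\mathbb P(N\le\frac12\mathbb EN)\le e^{-\mathbb EN/8}$. Since $l\le n/(2d)$, some type has fewer than $l$ workers with probability at most $de^{-n/(8d)}\le\alpha_c/3$.

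Now condition on any worker types and answers to $\mathcal S$ for which all $d$ clusters are correct and large enough. A task outside $\mathcal S$ receives fresh answers and is sampled at rate $l$, as in case 2. Adding the three failure probabilities gives (1).

*Query count, in setting (a).* Using $\ln u\le u/2$ and $n\ge8d\ln\frac{3d}{\alpha_c}$, we obtain

$$\ln\frac{3n(n-1)}{2\alpha_c}\le2\ln\frac nd+2\ln\frac{3d}{\alpha_c}\le\frac{2n}d .$$

Thus $r\le\lceil cdn\rceil\le cn^2\le m/n$. The number of queries per task is at most $ld+nr/m\le ld+1\le L$. ∎

## V. A Numerical Example

This section is not needed for Theorem 2. It explains why we changed $l$.

Equation (19) of [3] multiplies the type-matching bound by the error bound for fixed wrong weights, obtaining $(2d+1)e^{-\gamma l}$. Both events depend on the same answers, and the resulting bound can fail.

Take $d=6$, $p=0.52$ and $q=0.51$, and put $\varepsilon=0.02$. Then

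$$\mu_1=\varepsilon(2,1,1,1,1,1),\qquad \gamma=\left(\tfrac18+\tfrac{32}9\right)\varepsilon^2>3.68\,\varepsilon^2 .$$

Suppose that Stage 1 succeeds, and consider a task outside $\mathcal S$. By symmetry, let its type be $1$. Set

$$y=\varepsilon(0.9,\,-0.91,\,0.22,\,0.22,\,0.22,\,0.22).$$

The unique largest entry of $y$ in absolute value is the second, and $\langle\mu_2,y\rangle=-0.04\,\varepsilon^2<0$. So the algorithm errs whenever $x/l$ is close enough to $y$.

An average of $k$ independent signs with mean $b$ takes an attainable value $u$ with probability at least $(k+1)^{-2}e^{-kD(u,b)}$ [7, Theorem 11.1.4]. Here $D(u,b)$ is the relative entropy between signs with means $u$ and $b$. Since $\partial_u^2D=1/(1-u^2)$, Taylor's theorem gives

$$\sum_zD(y_z,\mu_1(z))\le\frac{\|y-\mu_1\|^2}{2(1-4\varepsilon^2)}=\frac{7.2917\,\varepsilon^2}{1.9968}<3.66\,\varepsilon^2 .$$

The error probability is therefore at least $e^{-3.66\varepsilon^2l}$ for all large $l$. With the choice $l=L/(2d)=\gamma^{-1}\ln(39/\alpha_c)$ of [3], this is at least $(\alpha_c/39)^{0.995}$, whose ratio to $\alpha_c$ tends to infinity as $\alpha_c\to0$. Stage 1 succeeds with probability tending to one. So that choice violates (1) for small $\alpha_c$ whenever $m\ge2r$.

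## VI. Conclusions

We proved the query bound of Kim and Chung for their algorithm, for all $d$, $p$, $q$ and $\alpha_c$, without analyzing type matching. Comparison with fixed votes gives two error exponents, and the larger is at least $2\gamma/3$. The stated budget $L$ has enough room for this exponent, so the theorem holds although the product estimate in its original proof does not.
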